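# Differential Equation-Constrained Local Regression for Data with Arbitrary Design: Finite-Sample Optimality for First-Order Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order differential equation for the mean can stabilize local regression where observations are scarce. The bias and variance formulas of Ge and Braun for this approach are asymptotic, and they require a smooth equation, an interior point and a positive design density. This paper gives finite-sample results that need none of these conditions. A new constrained local estimator is constructed for any locally Lipschitz first-order equation that holds exactly or within given bounds. For every design, and for all responses with monotone likelihood ratio, its largest probability of missing a prescribed accuracy is at most four times that of the best possible estimator. Under normal errors, a version with no bandwidth has squared bias plus variance at most 72 times the minimax risk. These constants do not depend on the equation, not even through its Lipschitz constant. Finite-sample bias and variance bounds are also obtained for the original Taylor polynomial estimator, and they correct its bias formula for even degrees.

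**Keywords.** Nonparametric regression; differential inequalities; sparse design; minimax estimation; monotone likelihood ratio

## 1 Introduction

A regression function is often known to follow a growth law, at least roughly. Fitting the solution of that law is efficient when the law is correct and biased when it is not. Local polynomial regression (Fan and Gijbels, 1996) ignores the law, and it becomes unstable when the window holds few observations. Fitting the law locally is a compromise between the two.

Ding and Wu (2014) used a differential equation (DE) to constrain a local polynomial, and Gozalo and Linton (2000) studied local fits of general nonlinear models. Ge and Braun (2025) analysed the DE1-$k$ estimator, in which a first-order DE determines a Taylor polynomial of degree $k$ from one local parameter. For linear equations and bandwidth $h$, their main theorems give a conditional bias of order $h^{k+1}$ for odd $k$ and $h^{k+2}$ for even $k$, with the variance of local constant regression. Later papers treat misspecified exponential models, quasi-linear models and nonlinear equations (Ge and Braun, 2026a,b,c). All of these theorems are limits at an interior point with positive design density. They do not cover boundaries or gaps in the design, and they do not say how much accuracy a DE can provide.

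The last question is well understood when the class of regression functions is convex, as it is for a linear equation. Sacks and Ylvisaker (1978) found optimal linear estimators for approximately linear models. Donoho (1994) showed that, with normal errors, an affine estimator comes within a factor 1.25 of the minimax mean squared error. Cai and Low (2004) and Juditsky and Nemirovski (2018) allow finite unions of convex sets, at a cost that grows with the number of sets. The solutions of a nonlinear equation do not in general form such a union. Minimax rates for integrated error under approximate physical laws were obtained by Doumèche (2026) and Gogolashvili (2026), chiefly for linear operators.

This paper answers the question for nonlinear first-order equations, at every sample size and for every design. We replace the Taylor polynomial by the highest and lowest curves that the constraint allows, and we compare candidate values in pairs. The error probability of the resulting estimator is within a factor four of a lower bound valid for all estimators (Theorems 1 and 2). Bias and variance bounds follow (Theorem 3 and Corollary 1).

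Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983). Huber (1968) obtained fixed-width intervals from least favourable pairs, and the modulus of continuity used below comes from Donoho and Liu (1991). Compton and Valiant (2025) study when two-point lower bounds can be attained in location models. Bounding curves from differential inequalities are familiar in state estimation with bounded noise (Harwood and Barton, 2021). The step added here rests on the fact that solutions of a first-order equation do not cross. It is a maximal inequality, of the type of Ville's (1939), showing that all competitors on one side of the true value together cost no more than the two error probabilities of a single test.

### 1.1 Differential Equation-Constrained Regression Model

The model of Ge and Braun is

$$y_i=g(x_i)+\varepsilon_i,\qquad g'(x)=F(x,g(x)),\qquad x_i\in[a,b],\quad i=1,\dots,n. \tag{1}$$

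We allow the equation to be inexact. Let $\Theta\subseteq\mathbb R$ be an open interval, and let $F_-\le F_+$ be known functions on $[a,b]\times\Theta$. Write $\mathcal G$ for the class of absolutely continuous $g:[a,b]\to\Theta$ such that

$$F_-(x,g(x))\le g'(x)\le F_+(x,g(x))\quad\text{for almost all }x. \tag{2}$$

Model (1) is the case $F_-=F_+=F$. An equation that may be wrong by at most $\delta$ is the case $F_\pm=F\pm\delta$.

The target is $\theta=g(x_0)$, where $x_0$ is any point of $[a,b]$. The design points are arbitrary, and all probabilities are conditional on them. We write $s_i=x_i-x_0$.

### 1.2 The Outline of the Paper

Section 2 defines the estimators, and Section 3 works them out for two growth models. Section 4 states the results. Section 5 applies them to particular designs, and Section 6 discusses their limits. Proofs are in Appendix A.

## 2 DE-Constrained Local Regression

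For smooth $F$, let $A_p(\alpha)$ be the $p$th derivative at $x_0$ of the solution of the DE through $(x_0,\alpha)$. The DE1-$k$ estimator $\widehat g_k$ is the value of $\alpha$ that minimizes

$$\sum_{i=1}^n\{y_i-g_k^*(x_i;\alpha)\}^2K_h(s_i),\qquad g_k^*(x_i;\alpha)=\alpha+\sum_{p=1}^kA_p(\alpha)\frac{s_i^p}{p!}. \tag{3}$$

The new estimators keep the single local parameter $\alpha$, but they use no derivatives of $F$.

**Envelopes.** Define $U_\alpha$ and $L_\alpha$ by $U_\alpha(x_0)=L_\alpha(x_0)=\alpha$ and

$$\begin{aligned}U_\alpha'&=F_+(x,U_\alpha),& L_\alpha'&=F_-(x,L_\alpha)&&\text{for }x>x_0,\\ U_\alpha'&=F_-(x,U_\alpha),& L_\alpha'&=F_+(x,L_\alpha)&&\text{for }x<x_0.\end{aligned} \tag{4}$$

These are the highest and lowest members of $\mathcal G$ through $(x_0,\alpha)$. For $\alpha<\beta$, put

$$v_i(\alpha,\beta)=\{L_\beta(x_i)-U_\alpha(x_i)\}_+,\qquad D(\alpha,\beta)^2=\sum_{i=1}^nv_i(\alpha,\beta)^2 .$$

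The observations with $v_i>0$ form the *window* of the pair.

**Comparisons.** If $y_i$ has density $p_i(\,\cdot\,;g(x_i))$, we compare $\alpha$ with $\beta$ through

$$T(\alpha,\beta)=\sum_{i:\,v_i>0}\log\frac{p_i(y_i;L_\beta(x_i))}{p_i(y_i;U_\alpha(x_i))}. \tag{5}$$

The *least-squares version* uses instead

$$T(\alpha,\beta)=\sum_{i=1}^nv_i(\alpha,\beta)\Big\{y_i-\frac{U_\alpha(x_i)+L_\beta(x_i)}2\Big\}. \tag{6}$$

For normal errors with common variance, the two differ by a positive constant factor, which has no effect on what follows.

**An estimator for a prescribed accuracy.** For each $\alpha\in\Theta$, let $I(\alpha)\ni\alpha$ be a compact interval whose endpoints are continuous in $\alpha$. It contains the estimates regarded as acceptable when $\theta=\alpha$. The usual choice is $[\alpha-\Delta,\alpha+\Delta]$, but relative accuracy is also allowed. Write $\alpha\prec\beta$ if $I(\alpha)$ lies strictly to the left of $I(\beta)$. The values that win all their comparisons form the set

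$$S=\Big\{\alpha\in\Theta:\ \sup_{\beta\succ\alpha}T(\alpha,\beta)<0<\inf_{\beta\prec\alpha}T(\beta,\alpha)\Big\}, \tag{7}$$

where a condition over an empty set is satisfied.

No two members of $S$ satisfy $\alpha\prec\beta$, since $T(\alpha,\beta)$ would then be both negative and positive. The intervals $I(\alpha)$, $\alpha\in S$, therefore meet pairwise, and so they have a common point. We define $\widehat g$ as the midpoint of their intersection.

**An estimator without tuning.** Let $S_t$ be the set (7) for $I(\alpha)=[\alpha-t/2,\alpha+t/2]$. It increases with $t$ and has diameter at most $t$. We define $\widetilde g$ as the midpoint of the intersection of the nested intervals $[\inf S_t,\sup S_t]$, taken over rational $t>0$ with $S_t\neq\emptyset$.

If $S$ is empty, or if every $S_t$ is empty, the corresponding estimator takes a fixed value. By construction,

$$\theta\in S\ \Rightarrow\ \widehat g\in I(\theta),\qquad\qquad \theta\in S_t\ \Rightarrow\ |\widetilde g-\theta|\le t. \tag{8}$$

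## 3 Local Exponential and Logistic Growth Models

Take $F_\pm(x,u)=\lambda u\pm\delta$ with $\lambda\ne0$. At $x=x_0+s$ the envelopes are $\alpha e^{\lambda s}\pm\delta|(e^{\lambda s}-1)/\lambda|$. If $t=\beta-\alpha$ and the window is not empty, (6) has the sign of

$$\frac{\sum_iy_ie^{\lambda s_i}W_t(s_i)}{\sum_ie^{2\lambda s_i}W_t(s_i)}-\frac{\alpha+\beta}2,\qquad W_t(s)=\Big\{t-2\delta\Big|\frac{1-e^{-\lambda s}}\lambda\Big|\Big\}_+ .$$

The first term is the DE1-$k$ formula with $k=\infty$ and a skewed triangular kernel. Its width is set by the two values being compared.

For logistic growth with a rate that may vary in $[\lambda-\delta,\lambda+\delta]$, take $\Theta=(0,1)$ and $F_\pm(x,u)=(\lambda\pm\delta)u(1-u)$. The logits of the envelopes are $\operatorname{logit}\alpha+\lambda s\pm\delta|s|$. The window consists of the points with $2\delta|s_i|<\operatorname{logit}\beta-\operatorname{logit}\alpha$. The weights now depend on the level of the curve, and the class $\mathcal G$ need not be convex.

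For any exact equation, the window is the whole sample and (5) is a difference of log-likelihoods. If the likelihood has a well-separated maximizer, $\widetilde g$ equals it. Thus the method reduces to nonlinear least squares when the DE is exact and the errors are normal.

## 4 Finite-Sample Properties

Theorems 1–4 assume (I), together with one of (II)–(IV).

(I) The functions $F_\pm$ are continuous, and Lipschitz in their second argument on each compact subset of $[a,b]\times\Theta$. The solutions (4) exist on $[a,b]$, with values in $\Theta$, for every $\alpha\in\Theta$.

(II) The $y_i$ are independent and real valued. Each has a density $p_i(y;u)$, with $u=g(x_i)$, relative to a $\sigma$-finite measure on a fixed Borel set. This density is positive and continuous in $u$. For $u<u'$, the ratio $p_i(y;u')/p_i(y;u)$ is nondecreasing in $y$.

(III) The errors $\varepsilon_i=y_i-g(x_i)$ are independent, and $\mathrm Ee^{s\varepsilon_i}\le e^{s^2\sigma^2/2}$ for all real $s$.

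(IV) The errors are independent, with mean zero and variance at most $\sigma^2$.

Assumption (I) holds for every Lipschitz $F$ in model (1). Assumption (II) covers additive errors with positive log-concave densities, such as normal and Laplace errors, which may differ between observations. It also covers Poisson and binary responses with mean $g(x_i)$. By *normal errors* we mean independent $N(0,\sigma^2)$ errors, and $\Phi$ is the standard normal distribution function.

### 4.1 Conditional Error, Bias and Variance Under General First Order DEs

Under (II), write $p_g$ for the joint density of the responses, and define

$$\rho(\alpha,\beta)=\int\min\big(p_{U_\alpha},\,p_{U_\alpha\vee L_\beta}\big),\qquad\alpha<\beta .$$

Here $\vee$ and $\wedge$ denote pointwise maximum and minimum. For normal errors, $\rho=2\Phi(-D/2\sigma)$. Also put

$$\psi(r)=2\Phi(-r/2)\ \text{ for normal errors},\qquad\psi(r)=e^{-r^2/8}\ \text{ under (III)},\qquad\psi(r)=16/r^2\ \text{ under (IV)}.$$

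In the probability bounds below, a supremum over an empty set is zero.

**Theorem 1 (Conditional Error Probability).** *Under (I) and (II), every $g\in\mathcal G$ satisfies*

$$\mathrm P_g\{\widehat g\notin I(\theta)\}\le\sup_{\alpha\prec\theta}\rho(\alpha,\theta)+\sup_{\beta\succ\theta}\rho(\theta,\beta). \tag{9}$$

*Under (I) and either (III) or (IV), the least-squares version satisfies (9) with $\rho$ replaced by $\psi(D/\sigma)$. In each case the same bound holds for $\mathrm P_g(|\widetilde g-\theta|>t)$, for every $t>0$, when $\alpha\prec\beta$ is read as $\beta-\alpha>t$.*

The next theorem is the main result. Infima over $\check g$ range over all estimators.

**Theorem 2 (Optimality Within a Factor of Four).** *Assume (I) and (II), and let $\rho^*=\sup_{\alpha\prec\beta}\rho(\alpha,\beta)$. Then*

$$\frac{\rho^*}2\le\inf_{\check g}\sup_{g\in\mathcal G}\mathrm P_g\{\check g\notin I(g(x_0))\}\le\sup_{g\in\mathcal G}\mathrm P_g\{\widehat g\notin I(g(x_0))\}\le2\rho^*. \tag{10}$$

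Suppose that some estimator achieves the accuracy $I$ throughout $\mathcal G$ with error probability $\gamma$. Then $\widehat g$ achieves the same accuracy with error probability at most $4\gamma$. In particular, this applies to DE1-$k$ with any degree, kernel and data-driven bandwidth.

For normal errors, (10) can be expressed through the modulus

$$\omega(r)=\sup\{\beta-\alpha:\ \alpha<\beta,\ D(\alpha,\beta)<r\}.$$

Let $z_\gamma=\Phi^{-1}(1-\gamma)$ with $0<\gamma<1/2$. Let $\Delta^*(\gamma)$ be the infimum of the constant half-widths that can be achieved with error probability $\gamma$. Substituting $\rho=2\Phi(-D/2\sigma)$ in (10) gives

$$\tfrac12\,\omega(2\sigma z_\gamma)\le\Delta^*(\gamma)\le\tfrac12\,\omega(2\sigma z_{\gamma/4}). \tag{11}$$

Donoho's (1994) bound for convex classes has the same form, with $z_{\gamma/2}$ on the right. The two sides of (11) differ only by a factor $z_{\gamma/4}/z_\gamma$ in the noise level. This factor tends to one as $\gamma\to0$, whatever the equation and design.

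**Theorem 3 (Conditional Bias and Variance).** *Assume (I) and normal errors. Let $\mathcal R^*=\inf_{\check g}\sup_{g\in\mathcal G}\mathrm E_g\{\check g-g(x_0)\}^2$. Then*

$$\frac{\omega(3\sigma)^2}{30}\le\mathcal R^*\le\sup_{g\in\mathcal G}\big\{\mathrm{Bias}^2(\widetilde g)+\mathrm{Var}(\widetilde g)\big\}\le\frac{12}5\,\omega(3\sigma)^2 . \tag{12}$$

*In particular, the maximum mean squared error of $\widetilde g$ is at most $72\,\mathcal R^*$.*

### 4.2 Optimal Bandwidths

The estimator $\widetilde g$ needs neither a bandwidth nor the value of $\sigma$. It nevertheless balances bias and variance as the best bandwidth would.

Let $\Theta=\mathbb R$ and $F_\pm(x,u)=F(x,u)\pm\delta(|x-x_0|)$. Suppose that $F$ and $\delta\ge0$ are continuous, and that $F$ is $\Lambda$-Lipschitz in $u$. For $0\le h\le b-a$, put

$$B(h)=\int_0^h\delta(s)\,ds,\qquad N(h)=\#\{i:|s_i|\le h\},\qquad Q(h)=B(h)^2+\frac{\sigma^2}{N(h)},$$

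with $Q(h)=\infty$ if $N(h)=0$.

**Corollary 1 (Bias–Variance Trade-Off for Every Design).** *In this setting, assume normal errors, (III) or (IV). For every $g\in\mathcal G$, every $r>0$ and every $h$ with $N(h)\ge1$, the least-squares version satisfies*

$$\mathrm P_g\Big[|\widetilde g-\theta|>e^{\Lambda h}\Big\{2B(h)+\frac{r\sigma}{\sqrt{N(h)}}\Big\}\Big]\le2\psi(r). \tag{13}$$

*For normal errors,*

$$\frac{e^{-2\Lambda(b-a)}}7\inf_hQ(h)\le\mathcal R^*\le\sup_{g\in\mathcal G}\big\{\mathrm{Bias}^2(\widetilde g)+\mathrm{Var}(\widetilde g)\big\}\le12\inf_he^{2\Lambda h}Q(h). \tag{14}$$

**Remark.** The choice $\delta(s)=Ms^k$ allows a departure from the DE solution of the same order as the Taylor remainder in (3). Then $B(h)=Mh^{k+1}/(k+1)$, and (14) is a finite-sample form of the trade-off found by Ge and Braun. The count $N(h)$ takes the place of the design density.

In practice the size of the discrepancy may be unknown. Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_J$ be classes of the form (2) with the same $\Theta$, for example an exact equation and several relaxations of it. Give each class an accuracy $I_j$ and a level $\gamma_j>0$.

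The candidates are now pairs $(j,\alpha)$. Write $(j,\alpha)\prec(l,\beta)$ if $I_j(\alpha)$ lies strictly to the left of $I_l(\beta)$. Compare such a pair through $T_{jl}(\alpha,\beta)+\log(\gamma_j/\gamma_l)$, where $T_{jl}$ is (5) formed from the envelopes $U^j_\alpha$ of $\mathcal G_j$ and $L^l_\beta$ of $\mathcal G_l$. Define $S$ and $\widehat g$ as before.

**Theorem 4 (Unknown Discrepancy).** *Assume (II), and (I) for each class. If some estimator $\check g$ satisfies*

$$\sup_{g\in\mathcal G_j}\mathrm P_g\{\check g\notin I_j(g(x_0))\}\le\gamma_j,\qquad j=1,\dots,J, \tag{15}$$

*then $\widehat g$ satisfies (15) with the same intervals and with $4J\gamma_j$ in place of $\gamma_j$.*

### 4.3 Theoretical Comparison of Estimators

We first give a finite-sample form of the bias and variance theorems for DE1-$k$ itself. Let $K_h\ge0$ vanish outside $[-h,h]$, suppose that $\sum_jK_h(s_j)>0$, and put

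$$w_i=\frac{K_h(s_i)}{\sum_jK_h(s_j)},\qquad q_i=\frac{\partial g_k^*}{\partial\alpha}(x_i;\theta),\qquad R_i=g(x_i)-g_k^*(x_i;\theta),\qquad\bar R=\sum_iw_i|R_i| .$$

Let $V=\sum_iw_i^2\mathrm{Var}(\varepsilon_i)$, which is the variance of the local constant estimator. Finally, put

$$\eta=\sum_{p=1}^k\|A_p'\|_\infty\frac{h^p}{p!},\qquad\kappa=\sum_{p=1}^k\|A_p''\|_\infty\frac{h^p}{p!},\qquad\tau=\sqrt V+\Big|\sum_iw_iR_i\Big|+\eta\bar R .$$

**Theorem 5 (Conditional Bias and Variance of DE1-$k$).** *Let the errors be uncorrelated, with mean zero and finite variances. Suppose that $A_1,\dots,A_k\in C^2(\mathbb R)$, $\eta\le1/2$ and $\kappa<\infty$. For every design and every function $g$, whether or not it solves the DE,*

$$\Big|\mathrm{Bias}(\widehat g_k)-\frac{\sum_iw_iq_iR_i}{\sum_iw_iq_i^2}\Big|\le348\,\kappa\tau(\tau+\bar R),\qquad\Big|\sqrt{\mathrm{Var}(\widehat g_k)}-\sqrt V\Big|\le16(\eta+\kappa\bar R)\tau . \tag{16}$$

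For a linear equation $\kappa=0$, and the bias formula is exact. Otherwise the remainder bounds the curvature bias of nonlinear least squares (Box, 1971).

**Remark (Even degrees).** Take the asymptotic setting of Ge and Braun: an exact equation, $g\in C^{k+2}$, an interior point, a positive smooth design density $f$, and a bounded symmetric kernel with moments $\mu_j$. Let $h\to0$ and $nh^{k+2}\to\infty$. The first remainder in (16) is then $O_p(n^{-1}+h^{2k+3})=o_p(h^{k+2})$. Taylor expansion of $R_i$ recovers their formula for odd $k$.

For even $k\ge2$, we also need

$$q_i=1+F_2(x_0,\theta)s_i+O(h^2),\qquad\sum_iw_is_i^{k+1}=\frac{f'(x_0)}{f(x_0)}\mu_{k+2}h^{k+2}+o_p(h^{k+2}),$$

where $F_2=\partial F/\partial u$. These give

$$\mathrm{Bias}(\widehat g_k)=\left[\frac{g^{(k+2)}(x_0)}{(k+2)!}+\frac{g^{(k+1)}(x_0)}{(k+1)!}\Big\{\frac{f'(x_0)}{f(x_0)}+F_2(x_0,\theta)\Big\}\right]\mu_{k+2}h^{k+2}+o_p(h^{k+2}).$$

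The term in $F_2$ is absent from Theorem 1 of Ge and Braun (2025, 2026c). For exponential growth with uniform design and $k=2$, it changes the coefficient of $\lambda^4\theta\mu_4h^4$ from $1/24$ to $5/24$.

Table 1 compares the scope of the results.

| Method | Equation | Design and point | Conclusion |
|---|---|---|---|
| DE1-$k$ (Ge and Braun, 2025, 2026c) | Smooth, exact | Positive smooth density, interior point | Asymptotic bias and variance |
| Affine (Donoho, 1994) | Linear, exact or approximate | Arbitrary | MSE within 1.25 of minimax |
| DE1-$k$ (Theorem 5) | Smooth, possibly wrong | Any nonempty window | Bias and variance with explicit remainders |
| $\widehat g$ (Theorem 2) | Any satisfying (I), exact or approximate | Arbitrary | Error probability within 4 of minimax |
| $\widetilde g$ (Theorem 3) | Any satisfying (I), exact or approximate | Arbitrary | MSE within 72 of minimax |

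*Table 1. Results for estimating $g(x_0)$. The statements on mean squared error (MSE) assume normal errors, and Theorem 2 assumes (II).*

## 5 Examples

The examples use normal errors and $[a,b]=[0,1]$. The first two use Corollary 1 with $\delta(s)=Ms^k$ and with $F$, $k$ and $\sigma$ fixed.

**Example 1. Uniform Sampling Design.** Let $x_i=i/n$ and $0\le M\le1$. Both $\mathcal R^*$ and the maximum MSE of $\widetilde g$ have order

$$n^{-1}+M^{2/(2k+3)}n^{-(2k+2)/(2k+3)}.$$

This holds uniformly in $M$ and $x_0$, including the endpoints. The rate moves to the parametric one as the equation becomes exact.

**Example 2. Sparse Sampling Design.** Let $x_0=0$ and $x_i=(i/n)^{1/(1+\nu)}$, the quantiles of a Beta$(1+\nu,1)$ law with $\nu>0$. The density vanishes at $x_0$, so the asymptotic variance formula for DE1-$k$ does not apply. Here $N(h)=\lfloor nh^{1+\nu}\rfloor$. For fixed $M>0$, (14) gives the order $n^{-(2k+2)/(2k+3+\nu)}$. This agrees with the rate of Gaïffas (2005) for smoothness $k+1$, although $F$ need not be differentiable.

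**Example 3. Steep Logistic Growth.** The factor $e^{\Lambda h}$ makes Corollary 1 weak for very fast dynamics, but Theorem 1 remains informative. Let $x_i=i/n$ and $g'=\lambda g(1-g)$ with $\lambda>0$. Then

$$g(x)=\tfrac12+\tfrac12\tanh\{\lambda(x-x_*)/2\},\qquad x_*=x_0-\lambda^{-1}\operatorname{logit}\theta .$$

Choose $I$ to correspond to an accuracy of $\pm d/2$ in the transition time $x_*$, and suppose that $d<x_*<1-d$. Two solutions whose transition times are $d$ apart differ by at least $\frac12\tanh(\lambda d/2)$ between those times. By (9), the error probability is at most

$$4\Phi\Big(-\frac{\sqrt{\lfloor nd\rfloor}\,\tanh(\lambda d/2)}{4\sigma}\Big).$$

Uniformly over $\lambda\ge n$, the transition time is therefore located at the change-point rate $1/n$.

## 6 Discussion

For a first-order DE constraint, the attainable accuracy at a point is determined, up to absolute constants, by the gaps between two families of envelopes at the design points. One construction covers exact and approximate equations, boundaries and sparse regions. Its analysis uses the ordering of the solutions in place of smoothness or convexity.

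The results have several limits. Optimality is proved for the new estimators, not for DE1-$k$. It refers to the class (2), so further knowledge about the smoothness of the discrepancy could permit greater accuracy. Theorems 2 and 4 require a known response family. Under (III) and (IV) only upper bounds are given.

The constants 4 and 72 are not claimed to be sharp. The ratio between the ends of (10) cannot be reduced below 2. Indeed, for $g'=0$ on $\Theta=\mathbb R$, with normal errors and constant half-width, the sample mean is minimax and has error probability exactly $\rho^*$.

We have not studied the numerical cost of evaluating (7), and no simulations are reported. Higher-order equations are not covered, since their solutions can cross. An unknown growth rate can be absorbed into $F_\pm$, as in Section 3, but the lower bounds then allow that rate to vary with $x$.

## Appendix A. Proof of Theorems

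### A.1 Two Lemmas

**Lemma 1.** *Under (I):*

*(a) $L_\alpha$ and $U_\alpha$ belong to $\mathcal G$, and they are continuous and increasing in $\alpha$.*

*(b) Every $g\in\mathcal G$ satisfies $L_{g(x_0)}\le g\le U_{g(x_0)}$.*

*(c) $\mathcal G$ is closed under $\vee$ and $\wedge$.*

*(d) If $\alpha<\alpha'<\alpha''$, then $D(\alpha,\alpha'')^2\ge D(\alpha,\alpha')^2+D(\alpha',\alpha'')^2$.*

*Proof.* (a) Membership follows from $F_-\le F_+$. Solutions of a locally Lipschitz equation depend continuously on the initial value, and by uniqueness they do not cross.

(b) Let $w=(g-U_\theta)_+$ on $[x_0,b]$, where $\theta=g(x_0)$. Both curves stay in a compact subset of $\Theta$, on which $F_+$ has some Lipschitz constant $\Lambda$. Almost everywhere on $\{w>0\}$,

$$w'\le F_+(x,g)-F_+(x,U_\theta)\le\Lambda w,$$

and $w'=0$ almost everywhere on $\{w=0\}$. Since $w(x_0)=0$, Gronwall's inequality gives $w=0$. The other three cases follow by reflection.

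(c) The maximum of two absolutely continuous functions is absolutely continuous. At almost every point, its derivative is that of a function attaining the maximum. Hence (2) is preserved. The same holds for the minimum.

(d) We claim that $v_i(\alpha,\alpha'')\ge v_i(\alpha,\alpha')+v_i(\alpha',\alpha'')$. If both terms on the right are positive, this follows from $L_{\alpha'}\le U_{\alpha'}$. If one is zero, it follows from (a). Square and sum over $i$. ∎

For $u\in\Theta^n$, write $p_u(y)=\prod_ip_i(y_i;u_i)$, and let $\mathrm P_u$ be the corresponding law. Vectors are ordered coordinatewise, and a function is identified with its values at the design points.

**Lemma 2 (Maximal inequality).** *Assume (II). Let $\mathcal C\subset\Theta^n$ be countable and totally ordered, and suppose that $w\le u\le u'$ for all $u'\in\mathcal C$. Then, for $c>0$,*

$$\mathrm P_w\Big(\sup_{u'\in\mathcal C}\frac{p_{u'}}{p_u}\ge c\Big)\le\sup_{u'\in\mathcal C}\int\min\Big(p_u,\frac{p_{u'}}c\Big)\le\frac1c .$$

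*The same holds if $w\ge u\ge u'$ for all $u'\in\mathcal C$.*

*Proof.* Call an event $E$ increasing if its indicator is nondecreasing in each $y_i$. For such an event, $\mathrm P_u(E)$ is nondecreasing in $u$. To see this, raise one coordinate of $u$ and condition on the other responses. The change in probability is the covariance of the indicator and the likelihood ratio. Both are nondecreasing functions of one variable, so the covariance is nonnegative.

First let $\mathcal C=\{u^1\le\dots\le u^m\}$. Put

$$Z_j=p_{u^j}/p_u,\qquad E_j=\Big\{\max_{l\le j}Z_l\ge c\Big\}.$$

Each $Z_j$ is a product of positive nondecreasing functions, so each $E_j$ is increasing. For $j\ge2$ we have $Z_j\ge c$ on $E_j\setminus E_{j-1}$. Therefore

$$c\,\mathrm P_u(E_j\setminus E_{j-1})\le\mathrm P_{u^j}(E_j)-\mathrm P_{u^j}(E_{j-1})\le\mathrm P_{u^j}(E_j)-\mathrm P_{u^{j-1}}(E_{j-1}).$$

The right side telescopes, and summing gives $c\,\mathrm P_u(E_m\setminus E_1)\le1-\mathrm P_{u^1}(E_1)$. Hence

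$$\mathrm P_w(E_m)\le\mathrm P_u(E_m)\le\mathrm P_u(Z_1\ge c)+\frac1c\mathrm P_{u^1}(Z_1<c)=\int\min\Big(p_u,\frac{p_{u^1}}c\Big).$$

For countable $\mathcal C$, apply this with $c'<c$ to finite subsets increasing to $\mathcal C$. The union of the resulting events contains the event in the lemma. Replacing $c$ by $c'$ multiplies the bound by at most $c/c'$, and we let $c'\uparrow c$.

The reversed statement follows on changing the signs of the responses and the parameters. ∎

### A.2 Proof of Theorem 1

The statistic $T$ is continuous in $(\alpha,\beta)$, and the set of pairs with $\alpha\prec\beta$ is open. The supremum and infimum in (7) may therefore be taken over rationals. It follows that $\{(\alpha,y):\alpha\in S\}$ is a Borel set and that the estimators are universally measurable.

By (8), it is enough to bound $\mathrm P_g(\theta\notin S)$. The set $S_t$ is a special case.

*Under (II).* For $\beta\succ\theta$,

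$$e^{T(\theta,\beta)}=p_{U_\theta\vee L_\beta}/p_{U_\theta}.$$

By Lemma 1, the functions $U_\theta\vee L_\beta$ are totally ordered and lie above $U_\theta$, while $g\le U_\theta$. Lemma 2 with $c=1$ gives

$$\mathrm P_g\Big\{\sup_{\beta\succ\theta}T(\theta,\beta)\ge0\Big\}\le\sup_{\beta\succ\theta}\rho(\theta,\beta).$$

For $\alpha\prec\theta$, we have $e^{-T(\alpha,\theta)}=p_{U_\alpha\wedge L_\theta}/p_{L_\theta}$ and $g\ge L_\theta$. The reversed form of Lemma 2 gives

$$\mathrm P_g\Big\{\inf_{\alpha\prec\theta}T(\alpha,\theta)\le0\Big\}\le\sup_{\alpha\prec\theta}\int\min\big(p_{L_\theta},p_{U_\alpha\wedge L_\theta}\big).$$

In this integral, and in the one defining $\rho(\alpha,\theta)$, the factors outside the window are common to both densities and integrate to one. The factors inside the window are the same in the two integrals. The integrals are thus equal, and adding the two bounds proves (9).

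*Under (III) or (IV).* Let $\mathcal V$ be the set of vectors $v(\theta,\beta)$ with rational $\beta\succ\theta$. These vectors are nonnegative and totally ordered. Let $D_0=\inf_{\mathcal V}|v|$, where $|\cdot|$ is the Euclidean norm. We may assume that $\mathcal V\ne\emptyset$ and $D_0>0$, since otherwise there is nothing to prove for this side.

As $g\le U_\theta$, (6) gives $T(\theta,\beta)\le\langle v,\varepsilon\rangle-|v|^2/2$. Fix $0<\zeta<1/2$. If $\sup_{\beta\succ\theta}T(\theta,\beta)\ge0$, then

$$\langle v,\varepsilon\rangle\ge(1-\zeta)|v|^2/2\quad\text{for some }v\in\mathcal V. \tag{A.1}$$

Under (III), consider the densities $e^{u\varepsilon_i}/\mathrm Ee^{u\varepsilon_i}$, $u\in\mathbb R$, relative to the law of $\varepsilon_i$. They satisfy (II). For the vector $v$ in (A.1), the log-likelihood ratio of the parameter $v/(2\sigma^2)$ against $0$ is at least

$$\frac{\langle v,\varepsilon\rangle}{2\sigma^2}-\frac{|v|^2}{8\sigma^2}\ge\frac{(1-2\zeta)D_0^2}{8\sigma^2}.$$

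By Lemma 2, (A.1) has probability at most $\exp\{-(1-2\zeta)D_0^2/8\sigma^2\}$.

Under (IV), we use two published facts. Nondecreasing functions of independent variables are associated (Esary, Proschan and Walkup, 1967). If $X_1,\dots,X_m$ are associated, with mean zero and finite variances, then

$$\mathrm E\Big[\Big\{\max_{l\le m}(X_1+\dots+X_l)\Big\}^2\Big]\le\mathrm{Var}(X_1+\dots+X_m)$$

(Newman and Wright, 1981, Theorem 2).

For $j\ge0$, take $v^1\le\dots\le v^m$ in the block $\{v\in\mathcal V:2^jD_0^2\le|v|^2<2^{j+1}D_0^2\}$. With $v^0=0$, the variables $X_l=\langle v^l-v^{l-1},\varepsilon\rangle$ are associated. By Markov's inequality, the probability that one of these vectors satisfies (A.1) is at most

$$\frac{2^{j+1}D_0^2\sigma^2}{\{(1-\zeta)2^{j-1}D_0^2\}^2}=\frac{8\sigma^2}{(1-\zeta)^22^jD_0^2}.$$

Exhaust each block by finite sets and sum over $j$. The total is $16\sigma^2/\{(1-\zeta)D_0\}^2$.

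In both cases, letting $\zeta\downarrow0$ gives $\psi(D_0/\sigma)$. For $\alpha\prec\theta$, the inequality $g\ge L_\theta$ gives $-T(\alpha,\theta)\le\langle v,-\varepsilon\rangle-|v|^2/2$ with $v=v(\alpha,\theta)$. The same argument applies to $-\varepsilon$. ∎

### A.3 Proof of Theorem 2

The last inequality in (10) follows from Theorem 1, and the middle one is immediate.

For the first, let $\alpha\prec\beta$, and put $g_0=U_\alpha$ and $g_1=U_\alpha\vee L_\beta$. By Lemma 1, both belong to $\mathcal G$, and their values at $x_0$ are $\alpha$ and $\beta$. Let $E=\{\check g\in I(\alpha)\}$. The intervals $I(\alpha)$ and $I(\beta)$ are disjoint, so the error probabilities of $\check g$ at $g_0$ and $g_1$ add up to at least

$$\mathrm P_{g_0}(E^c)+\mathrm P_{g_1}(E)\ge\int\min(p_{g_0},p_{g_1})=\rho(\alpha,\beta).$$

One of them is at least $\rho(\alpha,\beta)/2$. Take the supremum over pairs. ∎

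### A.4 Proof of Theorem 3

For any $\alpha<\beta$, we have $(\check g-\alpha)^2+(\check g-\beta)^2\ge(\beta-\alpha)^2/2$. Integrating against $\min(p_{g_0},p_{g_1})$, with $g_0$ and $g_1$ as in A.3, gives

$$\mathcal R^*\ge\frac{(\beta-\alpha)^2}4\rho(\alpha,\beta)=\frac{(\beta-\alpha)^2}2\Phi\Big(-\frac{D(\alpha,\beta)}{2\sigma}\Big). \tag{A.2}$$

Write $\omega=\omega(3\sigma)$. It is positive, because $D(\alpha,\beta)\to0$ as $\beta\downarrow\alpha$. Since $\Phi(-3/2)>1/15$, (A.2) gives $\mathcal R^*\ge\omega^2/30$.

For the upper bound we may assume that $\omega<\infty$. Suppose that $\beta-\alpha>m\omega$ for an integer $m\ge1$, and divide $[\alpha,\beta]$ into $m$ equal parts. Each part is longer than $\omega$, so its endpoints have $D\ge3\sigma$. By Lemma 1(d), $D(\alpha,\beta)\ge3\sigma\sqrt m$. Theorem 1 now gives

$$\mathrm P_g(|\widetilde g-\theta|>m\omega)\le4\Phi(-\tfrac32\sqrt m).$$

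Integrating the tail,

$$\mathrm E_g(\widetilde g-\theta)^2\le\omega^2\Big\{1+4\sum_{m\ge1}(2m+1)\Phi(-\tfrac32\sqrt m)\Big\}.$$

The first five terms of the sum total less than $0.335$. By the bound $\Phi(-z)\le e^{-z^2/2}/(z\sqrt{2\pi})$, the others total less than $0.003$. The expression in braces is therefore less than $12/5$. ∎

### A.5 Proof of Corollary 1

Let $t=\beta-\alpha$. On either side of $x_0$, let $d(s)$ be the value of $L_\beta-U_\alpha$ at distance $s$ from $x_0$. By (4), $d(0)=t$ and $d'=c(s)d-2\delta(s)$, where $c$ is measurable and $|c|\le\Lambda$. With $C(s)=\int_0^sc$,

$$d(s)=e^{C(s)}\Big\{t-2\int_0^se^{-C(z)}\delta(z)\,dz\Big\}. \tag{A.3}$$

*Upper bounds.* Suppose that $t\ge e^{\Lambda h}\{2B(h)+r\sigma/\sqrt{N(h)}\}$. Then (A.3) gives $d(s)\ge r\sigma/\sqrt{N(h)}$ for $s\le h$, so $D(\alpha,\beta)\ge r\sigma$. Theorem 1 gives (13).

For normal errors, put $Y=\{e^{-\Lambda h}|\widetilde g-\theta|-2B(h)\}_+\sqrt{N(h)}/\sigma$. By (13),

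$$\mathrm EY^2\le\int_0^\infty8r\,\Phi(-r/2)\,dr=8 .$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\mathrm E_g(\widetilde g-\theta)^2\le e^{2\Lambda h}\Big\{2B(h)+\sigma\sqrt{8/N(h)}\Big\}^2\le12e^{2\Lambda h}Q(h).$$

*Lower bound.* Define $m>0$ by $2m^2=\inf_hQ(h)$, and take $t=2me^{-\Lambda(b-a)}$. By (A.3), $v_i\le2\{m-B(|s_i|)\}_+$.

If the window is empty, $D=0$. Otherwise let $h$ be the largest $|s_i|$ in the window. Then $B(h)<m$, and $Q(h)\ge2m^2$ forces $N(h)<\sigma^2/m^2$. In both cases $D\le2\sigma$. By (A.2),

$$\mathcal R^*\ge\Phi(-1)\,e^{-2\Lambda(b-a)}\inf_hQ(h),$$

and $\Phi(-1)>1/7$. ∎

### A.6 Proof of Theorem 4

As in Section 2, the intervals of the members of $S$ meet pairwise. Thus $\widehat g\in I_j(\theta)$ whenever $(j,\theta)\in S$.

Fix $g\in\mathcal G_j$ and an index $l$, and put $c=\gamma_l/\gamma_j$. The candidates $(l,\beta)\succ(j,\theta)$ exclude $(j,\theta)$ from $S$ when $\sup_\beta e^{T_{jl}(\theta,\beta)}\ge c$. By Lemma 2, this has probability at most

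$$\sup_\beta\int\min\Big(p_{U^j_\theta},\ \frac1c\,p_{U^j_\theta\vee L^l_\beta}\Big). \tag{A.4}$$

For each such $\beta$, define

$$(g_0,g_1)=\begin{cases}(U^j_\theta,\ U^j_\theta\vee L^l_\beta),&j\le l,\\[2pt](U^j_\theta\wedge L^l_\beta,\ L^l_\beta),&j>l.\end{cases}$$

The classes are nested, so Lemma 1(c) gives $g_0\in\mathcal G_j$ and $g_1\in\mathcal G_l$. Their values at $x_0$ are $\theta$ and $\beta$. At the design points they equal $U^j_\theta$ and $L^l_\beta$ inside the window, and they agree with each other outside it.

Let $E=\{\check g\in I_j(\theta)\}$. By (15), the integral in (A.4) equals

$$\int\min\Big(p_{g_0},\frac{p_{g_1}}c\Big)\le\mathrm P_{g_0}(E^c)+\frac1c\mathrm P_{g_1}(E)\le\gamma_j+\frac{\gamma_l}c=2\gamma_j .$$

The candidates $(l,\alpha)\prec(j,\theta)$ exclude $(j,\theta)$ when $\sup_\alpha e^{-T_{lj}(\alpha,\theta)}\ge c$. The reflected argument bounds this probability by $2\gamma_j$ as well. Summing over the two sides and the $J$ values of $l$ gives $4J\gamma_j$. ∎

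### A.7 Proof of Theorem 5

Only indices with $w_i>0$ matter. For these, $q_i(\alpha)=\partial g_k^*(x_i;\alpha)/\partial\alpha$ lies in $[1-\eta,1+\eta]$ and is $\kappa$-Lipschitz. In particular, the criterion (3) tends to infinity with $|\alpha|$ and has a minimizer. Let $\widehat g_k$ be any measurable choice.

Put $X=\widehat g_k-\theta$ and $\bar q_i=\int_0^1q_i(\theta+zX)\,dz$. The normal equation is

$$HX=m(\widehat g_k)+\xi(\widehat g_k), \tag{A.5}$$

where

$$H=\sum_iw_iq_i(\widehat g_k)\bar q_i,\qquad m(\alpha)=\sum_iw_iq_i(\alpha)R_i,\qquad\xi(\alpha)=\sum_iw_iq_i(\alpha)\varepsilon_i .$$

With $H_0=\sum_iw_iq_i^2$, the bounds on $q_i(\cdot)$ give

$$H,H_0\ge\tfrac14,\qquad|H-1|\le\tfrac52\eta,\qquad|H-H_0|\le\tfrac94\kappa|X| .$$

The function $m$ is $\kappa\bar R$-Lipschitz, and $|m|\le|\sum_iw_iR_i|+\eta\bar R$.

Next let $Z_p=\sum_iw_is_i^p\varepsilon_i$, and write $\|\cdot\|$ for the $L^2$ norm. Since the errors are uncorrelated, $\|Z_0\|=\sqrt V$ and $\|Z_p\|\le h^p\sqrt V$. From $\xi(\alpha)=Z_0+\sum_{p=1}^kA_p'(\alpha)Z_p/p!$ we obtain

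$$\|\xi(\widehat g_k)-Z_0\|\le\eta\sqrt V,\qquad\mathrm E|\xi(\widehat g_k)-\xi(\theta)|\le\kappa\sqrt V\,\|X\| .$$

Equation (A.5) now gives $\|X\|\le6\tau$.

*Variance.* Rewrite (A.5) as

$$X-Z_0-m(\theta)=(1-H)X+\{m(\widehat g_k)-m(\theta)\}+\{\xi(\widehat g_k)-Z_0\}.$$

The right side has norm at most $15\eta\tau+6\kappa\bar R\tau+\eta\tau$. The standard deviation is a seminorm bounded by $\|\cdot\|$, and $m(\theta)$ is not random. This proves the second bound in (16).

*Bias.* Rewrite (A.5) as

$$H_0X-m(\theta)-\xi(\theta)=(H_0-H)X+\{m(\widehat g_k)-m(\theta)\}+\{\xi(\widehat g_k)-\xi(\theta)\}.$$

The right side has expected absolute value at most $81\kappa\tau^2+6\kappa\bar R\tau+6\kappa\tau^2$. Take expectations, use $\mathrm E\xi(\theta)=0$, and divide by $H_0\ge1/4$. This proves the first bound in (16). ∎
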